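# A Critical Dimension for the Completeness of Koopman Eigenfunctions in Stochastic Hybrid Systems with Measurable Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the generalized eigenfunctions of the stochastic Koopman operator capture the whole evolution of a hybrid system. The modes are finitely many bounded smooth domains, possibly of different dimensions, with smooth drift and nondegenerate isotropic additive noise. The guard of each mode is a nonempty union of boundary components, and resets are Borel maps or kernels that land off the guards. For any fixed modes and dynamics of this kind, we prove that the eigenfunctions are complete for every reset if and only if every mode has dimension at most three. If some mode has dimension four or more, there is a deterministic non-Zeno reset under which two mutually singular initial densities agree on all generalized eigenfunctions and merge faster than any exponential. This reset is discontinuous and lands arbitrarily close to the guard. For continuous resets, completeness holds in every dimension.

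## I. Introduction

A stochastic hybrid system diffuses within one of several modes and is reset when it reaches a guard [1]. Its law obeys a Fokker–Planck equation in which the flux through the guards returns as a source [2]. K. C. and Lee [3] formulated this equation for measurable resets between modes of different dimensions. Their source is the pushforward of the flux and may be singular. The dual Koopman equation carries the nonlocal boundary condition $u=u\circ\Phi$, where $\Phi$ is the reset map.

One main use of the Koopman operator is spectral [4]. The expectation of an eigenfunction evolves by a scalar exponential, so eigenfunctions reduce uncertainty propagation to linear ordinary differential equations. This reduction can capture the whole evolution only if the eigenfunctions are complete.

For a single mode, these systems are known as diffusions with jumps from the boundary, whose spectrum was studied by Ben-Ari and Pinsky [5]. Arendt, Kunkel and Kunze [6] proved that weakly continuous jump kernels give compact holomorphic semigroups. Completeness in $L^2$ was proved by Kolb and Krejčiřík [7] for an interval with one reset point. Krejčiřík, Lotoreichik, Pankrashkin and Tušek [8] proved it for the Laplacian in any dimension, when the reset law has a square-integrable density and does not depend on the exit point. Nonlocal elliptic problems with smooth transformations of the boundary are treated in [9].

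These results do not cover the measurable resets of [3]. A measurable reset can read the exit point at arbitrarily fine scales and return the state arbitrarily close to a guard.

In this paper, we show that completeness in this generality is decided by dimension. For the smooth, uniformly elliptic systems of Section II, Theorems 1 and 2 give the following dichotomy.

> Fix the modes and their dynamics. The generalized Koopman eigenfunctions are complete for every Borel reset if and only if every mode has dimension at most three.

The positive half follows the classical Phragmén–Lindelöf method [10], together with the idea behind Kato's criterion for holomorphy [11]. The main additional estimate is that, at spectral scale $\mu$ in dimension $n$, any reset is a perturbation of rank $O(\mu^{(n-1)/2})$ up to a small error.

The negative half builds an infinite linear system into the boundary layer of one mode. That system has a solution decaying faster than any exponential. It comes from an operator without spectrum, similar to the complex Airy operator [12], written in Gabor coordinates [13]. The reset is made deterministic by the purification idea of Dvoretzky, Wald and Wolfowitz [14]. Dimension four is decided by the sign of one explicit Bessel integral, which we determine from eight function values and a rigorous quadrature bound.

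In summary, what limits the spectral description of these systems is the dimension of the largest mode. A change of dimension at the reset is no obstacle.

## II. Stochastic Hybrid Systems

### A. Modes and Guards

For each $q$ in a finite set, let $\mathsf X_q\subset\mathbb R^{n_q}$, $n_q\ge1$, be a bounded connected open set with $C^\infty$ boundary. The boundary is the disjoint union of a nonempty guard $\mathsf G_q$ and a reflecting part $\Gamma_q$, each a union of boundary components. Set

$$\mathsf H=\bigsqcup_q(\mathsf X_q\cup\Gamma_q),\qquad \mathsf G=\bigsqcup_q\mathsf G_q,\qquad n=\max_q n_q .$$

In mode $q$ the state follows $dx=b_q(x)\,dt+\sigma_q\,dW$, with normal reflection on $\Gamma_q$. The drift $b_q$ is smooth up to the boundary and $\sigma_q>0$ is constant. We write $L=b_q\cdot\nabla+\frac12\sigma_q^2\Delta$, and $L^*$ for its formal adjoint. Domains with corners, such as the one in the example of [3], are not covered.

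Let $d$ be the distance to the guard of the current mode, truncated at a small constant $d_0$. We choose $d_0$ so that the distance is smooth on the closure of $\{d<d_0\}$ and this closure avoids the reflecting boundary.

### B. Dimension-Varying Resets

A *reset* is a Borel probability kernel $K$ from $\mathsf G$ to $\mathsf H$. A Borel map $\Phi:\mathsf G\to\mathsf H$ is the case $K(x,\cdot)=\delta_{\Phi(x)}$. No relation is imposed between the dimensions before and after a jump.

We call $K$ *tight* if $\sup_{x\in\mathsf G}K(x,\{d<\rho\})\to0$ as $\rho\to0$.

### C. Hybrid Evolution

The process $z_t$ diffuses until the time $T$ at which it reaches $\mathsf G$, jumps according to $K$, and starts again. If the reset times accumulate at a finite time $T_\infty$, the process is killed there. The system is *non-Zeno* if $T_\infty=\infty$ almost surely from every initial state.

Kernels act on functions to their right and on measures to their left. Functions carry the supremum norm and measures the total variation norm. We identify an integrable density with its measure and write $\|\cdot\|_1$ for its norm.

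## III. Stochastic Koopman Operator and Resolvent

### A. Koopman Operator

Let $\mathcal B$ be the space of bounded complex Borel functions on $\mathsf H$. The Koopman operator and its resolvent are

$$P_tf(x)=\mathbb E_x[f(z_t);\,t<T_\infty],\qquad R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt\quad(\operatorname{Re}\lambda>0).$$

An initial law $\nu$ evolves into $\nu P_t$. Let $P^0_t$ and $R^0_\lambda$ be the same objects for the process killed at time $T$, and let $\Pi_\lambda(x,A)=\mathbb E_x[e^{-\lambda T};\,z_{T-}\in A]$. The strong Markov property gives

$$R_\lambda=\sum_{k\ge0}(\Pi_\lambda K)^kR^0_\lambda=R^0_\lambda+\Pi_\lambda KR_\lambda .\tag{1}$$

This corresponds to the Laplace transform of the equation in [3]: $\Pi_\lambda$ produces the flux, and $K$ pushes it forward.

We use one classical estimate for the killed process. For every $\vartheta<\pi$, the resolvent $R^0_\lambda$ extends holomorphically to large $\lambda$ with $|\arg\lambda|\le\vartheta$, and there

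$$|\lambda|\,\|R^0_\lambda f\|+|\lambda|^{1/2}\|\nabla R^0_\lambda f\|\le C_\vartheta\|f\|.\tag{2}$$

Without drift, the first bound follows from Gaussian estimates [15]. The second holds for real $\lambda$ by [16] and extends by the resolvent identity. The drift is then added by a Neumann series. In particular, $\|P^0_{t+h}-P^0_t\|\le Ch/t$ for $0<h,t\le1$.

### B. Resolvent Estimates

**Lemma 1.** *There are $c,C>0$ such that, for all $\mu\ge1$ and $\rho>0$,*

$$\Pi_\mu1\le2e^{-c\sqrt\mu\,d},\qquad \|\mu R_\mu1_{\{d<\rho\}}\|\le C\rho\sqrt\mu .$$

*Proof.* Let $v=\cosh(c\sqrt\mu\,(d_0-d))/\cosh(c\sqrt\mu\,d_0)$. This function is $C^{1,1}$, equals $1$ on the guard, and is constant near the reflecting boundary. For small $c$ it satisfies $Lv\le\mu v$. Itô's formula gives $\Pi_\mu1\le v$. This proves the first bound, and also

$$\mu R^0_\mu1=1-\Pi_\mu1\ge c'\min(1,\sqrt\mu\,d).$$

For the second bound we may assume that $\rho\sqrt\mu$ is small. Let $w=2\rho d-d^2$ on $\{d<\rho\}$ and $w=\rho^2$ elsewhere. Then $Lw\le-\frac12\sigma_q^21_{\{d<\rho\}}$, so

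$$R^0_\mu1_{\{d<\rho\}}\le C\rho\min(d,\rho)\le C'\rho\sqrt\mu\,R^0_\mu1 .$$

Apply the positive kernel $\sum_k(\Pi_\mu K)^k$ to both sides, and use (1) and $\mu R_\mu1\le1$. ∎

**Lemma 2.** *There is $\theta\in(\pi/2,3\pi/4)$ such that $R_\lambda$ extends holomorphically to large $\lambda$ with $|\arg\lambda|\le\theta$, and $\|R_\lambda\|\le C/|\lambda|$ there.*

*Proof.* Let $0<t\le1$ and $\rho=a\sqrt t$. Lemma 1 with $\mu=1/t$ gives $\int_0^tP_s1_{\{d<\rho\}}\,ds\le Cat$. Fix $a$ so small that every $x$ has a time $s\le t$ with $P_s1_{\{d<\rho\}}(x)\le\frac14$.

Put $t_1=a't$ and $h=t/N\le t_1$. If $d(y)\ge\rho$, then

$$\|\delta_y(P_{t_1+h}-P_{t_1})\|\le2\,\mathbb P_y(T\le2t_1)+Ch/t_1\le\tfrac12 .$$

Here we first choose $a'<\frac12$ small, using the first bound of Lemma 1, and then choose the integer $N$ large. Hence $\|\delta_xP_s(P_{t_1+h}-P_{t_1})\|\le2\cdot\frac14+\frac12=1$. Since $s+t_1\le2t=2Nh$,

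$$\|P_{(2N+1)h}-P_{2Nh}\|\le1\qquad(0<h\le1/N).$$

For $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}\lambda|\ge\pi N$, take $h=\pi/|\operatorname{Im}\lambda|$. Then $e^{-\lambda h}=-\alpha$ with $0<\alpha<1$, and

$$R_\lambda=\int_0^{jh}e^{-\lambda s}P_s\,ds+(-\alpha)^jP_{jh}R_\lambda .$$

Add the cases $j=2N$ and $j=2N+1$. Since $\|P_{2Nh}-\alpha P_{(2N+1)h}\|\le1$, we obtain $\|R_\lambda\|\le(4N+1)h$. Together with $\|R_\lambda\|\le1/\operatorname{Re}\lambda$, this proves the bound for large $\lambda$ in the right half-plane. A Neumann series extends it to a larger sector. ∎

It follows that

$$P_t=\frac1{2\pi i}\int e^{\lambda t}R_\lambda\,d\lambda\qquad(t>0),\tag{3}$$

along the boundary of the region in Lemma 2. Indeed, both sides are kernels. On bounded continuous functions they are pointwise right-continuous in $t$ and have the same Laplace transform.

The next lemma measures how much a reset can change the resolvent. Write $S=\mu R_\mu$ and $S^0=\mu R^0_\mu$.

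**Lemma 3.** *Let $0<\delta<1$. For all large $\mu$ there is a norm on $\mathcal B$ with $\delta\|f\|\le\|f\|_*\le2\|f\|$ and $\|Sf\|,\|S^0f\|\le\|f\|_*$, for which*

$$S=S^0+E+F=E'+F',\qquad \|E\|_*,\ \|E'\|_*\le4\delta,$$

$$\operatorname{rank}F\le C_\delta\,\mu^{(n-1)/2},\qquad \operatorname{rank}F'\le C_\delta\,\mu^{n/2}.$$

*Proof.* Let $\rho=\delta^2/(C\sqrt\mu)$, with $C\ge1$ as in Lemma 1, and set

$$\|f\|_*=\sup_{d\ge\rho}|f|+\delta\sup_{d<\rho}|f| .$$

Lemma 1 gives $S|f|\le\|f\|_*$. The same bound holds for the smaller positive kernels $S^0$ and $S-S^0$.

By (1), the function $u=(S-S^0)f=\Pi_\mu KSf$ solves $Lu=\mu u$ and satisfies $|u|\le2e^{-c\sqrt\mu d}\|f\|_*$. Thus $|u|\le\delta\|f\|_*$ where $d>D/\sqrt\mu$, for a constant $D=D(\delta)$. Take $\mu$ so large that $D/\sqrt\mu<d_0/2$. Interior estimates give $|\nabla u|\le C\rho^{-1}\|f\|_*$ on $\{\rho/2\le d<d_0\}$.

Partition $\{\rho\le d\le D/\sqrt\mu\}$ into at most $C_\delta\mu^{(n-1)/2}$ Borel sets whose diameters are a small multiple of $\delta\rho$. On each set let $Ff$ be the value of $u$ at one chosen point, and let $Ff=0$ elsewhere. Then $Ef=u-Ff$ is bounded by $\delta\|f\|_*$ on $\{d\ge\rho\}$ and by $\|f\|_*$ on $\{d<\rho\}$. So $\|E\|_*\le2\delta$.

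By (2), $\|\nabla S^0f\|\le C\delta^{-1}\sqrt\mu\,\|f\|_*$. Sampling $S^0f$ in the same way on $C_\delta\mu^{n/2}$ sets covering $\mathsf H$ gives the second decomposition. ∎

**Lemma 4.** *The resolvent extends meromorphically to $\mathbb C$, with principal parts of finite rank. Suppose that $\ell\in\mathcal B^*$, $f\in\mathcal B$, and $\xi(\lambda)=\ell(R_\lambda f)$ is entire. Then, for large $\mu$,*

$$\sup_{|\lambda|=\mu}\log|\xi(\lambda)|\le C\mu^{n/2},\qquad \log|\xi(\mu e^{i\vartheta})|\le C_\vartheta\,\mu^{(n-1)/2}\quad(\text{for each fixed }|\vartheta|<\pi).$$

*Proof.* The resolvent identity reads $\mu R_{\mu w}=(I+(w-1)S)^{-1}S$. Let $U\ni1$ be a bounded domain. Suppose that $S=A+F$ with $F$ of rank $N$, and that $F$ and $(I+(w-1)A)^{-1}$ are bounded in $\|\cdot\|_*$, uniformly in $w\in U$ and $\mu$. Then

$$I+(w-1)S=(I+(w-1)A)(I+\Lambda(w)),$$

where $\Lambda(w)$ has rank at most $N$ and bounded norm. The function $D(w)=\det(I+\Lambda(w))$ is holomorphic and $D(1)=1$. Hence $R_{\mu w}$ is meromorphic on $U$, with principal parts of finite rank.

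Put $v=(I+(w-1)A)^{-1}Sf$. The rank-one determinant formula gives

$$\mu\,\xi(\mu w)=D_1(w)/D(w),\qquad D_1=\det(I+\Lambda+v\otimes\ell)-D .$$

Each determinant is a product of at most $N+1$ bounded eigenvalues. So $|D|,|D_1|\le e^{M}$ with $M=C(N+1)$.

Let $\omega_w$ be harmonic measure in a smooth subdomain $U'\Subset U$ containing $1$. The function $\log|\xi|$ is subharmonic and $M-\log|D|\ge0$. By Harnack's inequality, uniformly for $w$ in compact subsets of $U'$,

$$\log|\mu\,\xi(\mu w)|\le\int(M-\log|D|)\,d\omega_w\le C\int(M-\log|D|)\,d\omega_1\le CM .$$

The last step uses $\int\log|D|\,d\omega_1\ge\log|D(1)|=0$.

First apply this to $U=\{|w|<2\}$ and $S=E'+F'$, with $\delta=1/24$. This gives the meromorphic extension and the first bound.

Next let $U$ contain $1$ and $e^{i\vartheta}$ and have closure in $\mathbb C\setminus(-\infty,0]$. By (2), the operator

$$Q=(I+(w-1)S^0)^{-1}=I-(w-1)\mu R^0_{\mu w}$$

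is bounded in the supremum norm for large $\mu$. The identity $Q=I-(w-1)QS^0$ bounds $\|Q\|_*$ independently of $\delta$. For small $\delta$ we may therefore take $A=S^0+E$, which gives the second bound. ∎

## IV. Completeness of Koopman Eigenfunctions

### A. Completeness Theorem

**Definition 1.** The *Koopman eigenvalues* are the poles $\lambda_j$ of $R_\lambda$. The *generalized eigenfunctions* for $\lambda_j$ are the functions in the range of the residue. Equivalently, they are the generalized eigenvectors of $R_1$ for the eigenvalue $(1-\lambda_j)^{-1}$. They are *complete* if, for every $f\in\mathcal B$ and $t>0$, the function $P_tf$ is a uniform limit of finite linear combinations of them.

The approximating combinations need not be partial sums of a spectral series.

**Theorem 1.** *Consider a system as in Section II. Suppose that $n\le3$, or that the reset is tight. Then the generalized eigenfunctions are complete. Moreover, two initial laws $p,p'$ coincide if they agree on all generalized eigenfunctions, or if $\|pP_t-p'P_t\|=O(e^{-at})$ for every $a>0$.*

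*Proof.* We claim that every entire function of the form $\xi(\lambda)=\ell(R_\lambda f)$ vanishes. Since $\xi\to0$ along the positive axis, it suffices to show that $\xi$ is bounded.

Let $n\le3$. By Lemma 2, $\xi$ is bounded outside the sector $\Sigma=\{|\arg\lambda|>\theta\}$. By Lemma 4, it has order at most $3/2$ and grows at most exponentially on the rays $\arg\lambda=\pm3\pi/4$. These rays divide $\Sigma$ into three sectors, each of opening less than $2\pi/3$. For large $A$, the function $e^{A\lambda}\xi(\lambda)$ is bounded on their edges. By the Phragmén–Lindelöf principle it is bounded on $\Sigma$.

Thus $\xi$ has exponential type on $\Sigma$. The opening of $\Sigma$ is less than $\pi$, so a second application of the principle shows that $\xi$ is bounded.

Now let $K$ be tight. Fix $\vartheta<\pi$, and let $|\arg\lambda|\le\vartheta$ with $\mu=|\lambda|$ large. The identity $\Pi_\lambda=(I+(\mu-\lambda)R^0_\lambda)\Pi_\mu$ continues $\Pi_\lambda$ to this region with bounded norm. For bounded $\phi$, the function $u=\Pi_\lambda\phi$ solves $Lu=\lambda u$ with the reflecting boundary condition.

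Let $\chi$ be smooth, zero near $\mathsf G$, and equal to $1$ on $\{d\ge\rho\}$. Interior estimates give $|\nabla u|\le C_\rho\sqrt\mu\,\|\phi\|$ on the support of $\nabla\chi$. By (2),

$$\|\chi u\|=\|R^0_\lambda(L(\chi u)-\chi Lu)\|\le C_\rho\,\mu^{-1/2}\|\phi\| .$$

Tightness now implies $\|K\Pi_\lambda\|\to0$. Therefore

$$R_\lambda=R^0_\lambda+\Pi_\lambda(I-K\Pi_\lambda)^{-1}KR^0_\lambda=O(1/|\lambda|)\qquad(|\arg\lambda|\le\vartheta).$$

Since $\xi$ has finite order and $\vartheta$ is arbitrarily close to $\pi$, $\xi$ is bounded. This proves the claim.

If $\ell$ annihilates all generalized eigenfunctions, it annihilates every principal part of $R_\lambda$. Then $\xi$ is entire, so $\ell(P_tf)=0$ by the claim and (3). The Hahn–Banach theorem gives completeness.

Finally, under either hypothesis on $p$ and $p'$, the function $(p-p')R_\lambda f$ is entire. Hence $(p-p')P_tf=0$. Letting $t\to0$ with $f$ bounded and continuous gives $p=p'$. ∎

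### B. Special Cases

*(i) Continuous resets.* Since $\mathsf G$ is compact, every continuous map $\mathsf G\to\mathsf H$ and every weakly continuous kernel is tight. Completeness then holds in all dimensions.

*(ii) Singular sources.* A reset may collapse a guard to a point, or lift it into a mode of higher dimension. If it lands at a positive distance from the guards, it is tight, however singular the source is.

*(iii) Dimensions one, two and three.* No condition beyond measurability is needed, and Zeno executions are allowed.

## V. Example: Incompleteness in Dimension Four and Above

**Theorem 2.** *Fix modes and dynamics as in Section II, with $n_q\ge4$ for some $q$. There is a Borel map $\Phi:\mathsf G\to\mathsf H$ for which the system is non-Zeno and the generalized eigenfunctions are not complete. More precisely, there are mutually singular probability densities $p,p'$ on $\mathsf X_q$ that agree on every generalized eigenfunction and satisfy*

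$$\|pP_t-p'P_t\|\le C_ae^{-at}\qquad\text{for all }a>0,\ t\ge0 .$$

In this section, $n$ denotes $n_q$ and $\sigma=\sigma_q$. We first construct small complex density patterns whose flux through the guard exceeds the source needed to sustain them. The reset will use the surplus to couple infinitely many such patterns.

### A. A Bessel Integral

Let $\varphi(z)$ be $z^2/2$ times the modified Bessel function of the second kind of order two. For $|\arg z|<\pi$, the standard formulas [17, §§10.31–10.32] give

$$\varphi(z)=\frac{e^{-z}}6\int_0^\infty e^{-t}t^{3/2}(t+2z)^{3/2}\,dt,\tag{4}$$

$$\varphi(z)=1-\frac{z^2}4+\sum_{k\ge0}\frac{H_k+H_{k+2}-2\gamma_E-2\log(z/2)}{k!\,(k+2)!}\Big(\frac z2\Big)^{2k+4}.\tag{5}$$

Here $H_k$ is the $k$th harmonic number and $\gamma_E$ is Euler's constant. Define

$$J(\alpha)=\int_0^\infty\frac{|\varphi(re^{i\alpha})|-1}{r^2}\,dr,\qquad0\le\alpha<\pi/2 .$$

**Lemma 5.** *The function $J$ is continuous and nondecreasing, and $J(\pi/3)>0$.*

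*Proof.* For $0<\arg z<2\pi/3$, the integrand in (4) has positive imaginary part. So $\varphi$ has no zeros in $|\arg z|<2\pi/3$. Continuity of $J$ follows by dominated convergence.

The function $u(r)=r^{-2}\varphi(re^{i\alpha})$ solves $(ru')'=(e^{2i\alpha}r+4/r)u$. Hence $\operatorname{Im}(ru'\bar u)$ is nondecreasing. It tends to $0$ at infinity, so it is nonpositive. Thus $\partial_\alpha\log|\varphi(re^{i\alpha})|=-\operatorname{Im}(ru'/u)\ge0$, which proves monotonicity.

For the sign we use the following quadrature bound [18, Thm. 5.1]. Suppose that $w$ is holomorphic in $|\operatorname{Im}x|<a$, tends to zero uniformly at infinity, and has $L^1$ norm at most $M$ on each horizontal line. Then

$$\Big|h\sum_{j\in\mathbb Z}w(jh)-\int_{\mathbb R}w\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$

Let $\Omega(r)=(\varphi(re^{i\pi/3})\varphi(re^{-i\pi/3}))^{1/2}$. It is holomorphic in $|\arg r|<\pi/3$ and equals $|\varphi(re^{i\pi/3})|$ for $r>0$. Take $w(x)=e^{-x}(\Omega(e^x)-1)$, so that $\int w=J(\pi/3)$.

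From (4) and $(1+s)^{3/2}\le1+\frac32s+\frac38s^2$ we get $|e^z\varphi(z)|\le(1+|z|/2)^2$. Hence $|\Omega(r)|\le e^{-|r|/4}(1+|r|/2)^2$. From (5) we get $|\varphi(z)-1|\le|z|^2/2$ for $|z|\le1$ and $|\arg z|\le2\pi/3$. Hence $|\Omega(r)-1|\le|r|^2$ for $|r|\le1$. The norms of $w$ on horizontal lines are therefore at most

$$1+\int_1^\infty\frac{1+e^{-r/4}(1+r/2)^2}{r^2}\,dr<5 .$$

With $a=\pi/3$ and $h=\log2$, we have $e^{2\pi a/h}>13000$. The quadrature error is less than $0.0008$.

It remains to bound the sum of $(\Omega(r)-1)/r$ over $r\in2^{\mathbb Z}$ from below. The series (5) gives the following lower bounds.

| $r$ | 1/8 | 1/4 | 1/2 | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\Omega(r)\ge$ | 1.00192 | 1.00741 | 1.02645 | 1.07538 | 1.11187 | 0.8775 | 0.2939 | 0.0142 |

These eight terms contribute more than $0.0487$. For $r\le1/16$, (5) gives $\Omega(r)\ge\operatorname{Re}\varphi(re^{i\pi/3})\ge1+0.123r^2$, so those terms contribute more than $0.0153$. The terms with $r\ge32$ contribute at least $-0.0625$. Therefore

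$$J(\pi/3)>0.0015\log2-0.0008>0 .\qquad∎$$

Fix $\alpha_0\in(\pi/4,\pi/3)$ with $J(\alpha_0)>0$, and set

$$\beta=\pi-2\alpha_0\in(\pi/3,\pi/2).$$

### B. Patterns with Surplus Flux

**Lemma 6.** *Let $n\ge4$, $|w|=1$ and $|\arg w|\le\beta$. There is a smooth compactly supported function $\psi$ on $\{y\in\mathbb R^n:y_n\ge0\}$, zero on the boundary, with*

$$\|(\Delta+w)\psi\|_1<\|\partial_n\psi\|_{L^1(\{y_n=0\})} .$$

*Proof.* Suppose first that $w\ne1$ and $n=4$. Write $-w=\kappa^2$ with $\alpha=|\arg\kappa|\in[\alpha_0,\pi/2)$. By the method of images, the Poisson kernel of $\kappa^2-\Delta$, seen from the point at height $h$ above the origin, is

$$\mathcal P_h(y')=\frac{h\,\varphi(\kappa r)}{\pi^2r^4},\qquad r^2=|y'|^2+h^2 .$$

The kernel $h/(\pi^2r^4)$ has mass one. Dominated convergence gives

$$\frac{\|\mathcal P_h\|_1-1}{h}\longrightarrow\frac4\pi J(\alpha)>0\qquad(h\to0).$$

Fix $h$ with $\|\mathcal P_h\|_1>1$. Let $s$ be a smooth probability density concentrated near that point, and solve $(\kappa^2-\Delta)\psi=s$ with zero boundary values. If $s$ is concentrated enough, $\partial_n\psi$ has boundary norm greater than $1$. Since $\psi$ and its derivatives decay exponentially, a wide cutoff preserves the strict inequality.

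For $n>4$, multiply this function by a slowly varying cutoff in the additional tangential variables.

Now let $w=1$. Let $e$ be a smooth probability density supported in $(h,h+1)$. Let $a$ solve $-a''=e$ with $a(0)=0$ and $a'(0)=1$, so that $a$ is eventually constant. Let $c$ be the decaying solution of $-c''+8c=e$ on $\mathbb R$. Cut $c$ off to $(0,2h)$, with $h$ large, and then cut $a$ off slowly at infinity. Both equations still hold up to arbitrarily small $L^1$ errors. Put

$$\psi=a(y_n)\sin y_1-\tfrac13c(y_n)\sin3y_1 .$$

Then $\partial_n\psi=\sin y_1$ on the boundary, while $-(\Delta+1)\psi=\frac43e(y_n)\sin^3y_1$ up to those errors. Over one period, their norms are $4$ and $32/9$. A slowly varying tangential cutoff finishes the proof. ∎

A reset is a positive kernel, so it cannot multiply a flux by a complex number. The following notion describes what it can do. Let $g$ be an integrable function on a boundary patch $A$. We say that $g$ *feeds* a source $s$ *with slack* $c>0$ if there are a finite Borel partition $(A_l)$ of $A$ and functions $s_l\ge0$ with

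$$s=\sum_l\Big(\int_{A_l}g\Big)s_l,\qquad\|s_l\|_1\le1-c .\tag{6}$$

If a density $\psi$ vanishes on the guard, its outgoing *flux* is $\frac12\sigma^2$ times its inward normal derivative.

**Lemma 7.** *There are $\eta,c,C>0$ with the following property. Let $x\in\mathsf G_q$, $|\zeta|\ge C$ and $|\arg\zeta|\le\beta$. Then the ball of radius $C|\zeta|^{-1/2}$ about $x$ contains a guard patch $A$ and the support of a smooth function $\psi$ on $\overline{\mathsf X}_q$ such that:*

1. *$\psi$ vanishes on $\mathsf G_q$ and near $\Gamma_q$, and its flux $g$ is supported in $A$;*
2. *$\int\psi=0$, $\|\psi\|_1=1$, and $\|L^*\psi\|_1+\|g\|_1\le C|\zeta|$;*
3. *$g$ feeds, with slack $c$, every $s\in L^1(\mathsf X_q)$ satisfying $\|s+(L^*+\zeta)\psi\|_1\le\eta|\zeta|$.*

*Proof.* We begin in the half-space. Fix $w$, take $\psi$ from Lemma 6, and write $g=\partial_n\psi$ and $s=-(\Delta+w)\psi$. Choose $k\ge3$ with $\|s\|_1<\cos^2(\pi/k)\|g\|_1$, and let $\omega=e^{2\pi i/k}$.

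Partition a boundary cube containing the support of $g$ into sets $A_l$, $l\in\mathbb Z/k\mathbb Z$, on which $g=0$ or $|\arg(\omega^{-l}g)|\le\pi/k$. Then

$$\gamma=\sum_l\omega^{-l}\int_{A_l}g\qquad\text{satisfies}\qquad|\gamma|\ge\cos(\pi/k)\|g\|_1 .$$

At each point, write $s/\gamma$ as a nonnegative combination of two adjacent powers of $\omega$. This gives

$$s=\gamma\sum_l\omega^ls_l,\qquad s_l\ge0,\qquad\sum_l\|s_l\|_1\le\frac{\|s\|_1}{|\gamma|\cos(\pi/k)}<1 .$$

Take $k$ widely separated tangential translations $\tau_j$, and set

$$\Psi=\sum_j\omega^j\tau_j\psi,\qquad\tilde A_l=\bigcup_j\tau_jA_{l-j},\qquad\tilde s_l=\sum_j\tau_js_{l-j}.$$

Then

$$\int\Psi=0,\qquad\int_{\tilde A_l}\partial_n\Psi=\gamma\omega^l,\qquad-(\Delta+w)\Psi=\sum_l\gamma\omega^l\tilde s_l,\qquad\|\tilde s_l\|_1<1 .$$

So $\partial_n\Psi$ feeds $-(\Delta+w)\Psi$. Relation (6) is unchanged when flux and source are multiplied by the same scalar, so we may normalize $\|\Psi\|_1=1$.

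The relation survives small $L^1$ perturbations $g'$ and $s'$ of flux and source. Indeed, the numbers $\gamma'_l=\int_{\tilde A_l}g'$ are close to $\gamma\omega^l$. Every $z\in\mathbb C$ can therefore be written measurably as $\sum_l\gamma_l't_l$ with $0\le t_l\le C|z|$. Apply this pointwise to the small function $s'-\sum_l\gamma'_l\tilde s_l$, and add the resulting functions to the $\tilde s_l$. No restriction on the support of $s'$ is needed.

In particular, the same $\Psi$ works for all nearby $w$. By compactness, finitely many patterns cover the arc $|\arg w|\le\beta$, with a common slack and a common tolerance for perturbations.

Finally, take the pattern for $w=\zeta/|\zeta|$ and put $r=\sigma/\sqrt{2|\zeta|}$. In orthonormal coordinates centred at $x$, the domain lies locally above the graph of a function $h$ with $h(0)=0$ and $\nabla h(0)=0$. Let $\psi$ be the density of the pushforward of $\Psi\,dy$ under

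$$y\mapsto(ry',\ ry_n+h(ry')).$$

This preserves the integral and the $L^1$ norm. In the coordinates $y$, on the fixed support of $\Psi$, the coefficients of $|\zeta|^{-1}L^*$ differ from those of $\Delta$ by $O(r)$. The flux measure divided by $|\zeta|$ differs from $\partial_n\Psi\,dy'$ by $O(r)$. For large $|\zeta|$, these errors use at most half of the tolerance. ∎

### C. A Linear System with a Superexponentially Decaying Solution

**Lemma 8.** *Let $0<\eta\le\frac12$. There are nonzero numbers $\zeta_a$, $a\in\mathbb Z^2$, and a matrix $(E_{ab})$ with*

$$|\arg\zeta_a|\le\beta,\qquad\sum_a|\zeta_a|^{-3/2}<\infty,\qquad\sum_a|E_{ab}|\le\eta|\zeta_b| ,$$

*together with a nonzero $v^0\in\ell^1$ and an entire function $v:\mathbb C\to\ell^1$, such that $\sum_a|\zeta_av_a(\lambda)|<\infty$ and*

$$(\lambda+\zeta_a)v_a(\lambda)+\sum_bE_{ab}v_b(\lambda)=v^0_a\qquad(\lambda\in\mathbb C).\tag{7}$$

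*Proof.* Let $\varepsilon=2\beta/\pi\in(2/3,1)$, and choose $m\ge1$ with $1+1/m<3\varepsilon/2$. This is where $\beta>\pi/3$ is used. Let $V(x)=(A^2+x^2)^{m/2}$ on $\mathbb R$, with $A\ge1$ large. For $a=(j,k)$ put

$$z_a=V(j)+ik,\qquad\zeta_a=z_a^\varepsilon .$$

At most $Cr^{1+1/m}$ indices have $|z_a|\le r$. Hence the $\zeta_a$ have the first two properties.

*Step 1: the operator $\partial_x+V$ is almost diagonal.* Take $\chi\in C_c^\infty(-1,1)$ whose integer translates $\chi_j$ sum to $1$. For $u\in C_c^\infty(\mathbb R)$, let $c_a(u)=\int u\chi_je^{-ikx}\,dx$. Integration by parts gives

$$c_a(u'+Vu)=z_ac_a(u)+\int u\,w_je^{-ikx}\,dx,\qquad w_j=-\chi_j'+(V-V(j))\chi_j .$$

In the last integral write $u=\sum_{|j'-j|\le1}u\chi_{j'}$, and expand $u\chi_{j'}$ in a Fourier series on $(j'-\pi,j'+\pi)$. The integral becomes $\sum_bN_{ab}c_b(u)$, where, for $b=(j',k')$,

$$N_{ab}=\frac{1_{\{|j-j'|\le1\}}}{2\pi}\int w_je^{-i(k-k')x}\,dx .$$

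We have $\|w_j\|_{C^2}\le C_mV(j)/A$, and $V(j)\le C_mV(j')$ when $|j-j'|\le1$. Therefore $\sum_a|N_{ab}|\le\frac\eta3|z_b|$ for large $A$.

Let $M=\operatorname{diag}(z_a)+N$ on $\ell^1$, with domain $\mathcal D=\{v:\sum|z_av_a|<\infty\}$. Since $|\tau+z_b|\ge|z_b|$ for $\tau\ge0$, a Neumann series gives

$$\|(\tau+M)^{-1}\|\le\frac2{1+\tau}\qquad(\tau\ge0).\tag{8}$$

*Step 2: a rapidly decaying orbit.* For a nonzero $f\in C_c^\infty(\mathbb R)$, the function

$$u(t,x)=f(x-t)\exp\Big(-\int_{x-t}^xV\Big)$$

solves $\partial_tu=-(\partial_x+V)u$. Its coefficient vector $U(t)=(c_a(u(t,\cdot)))_a$ lies in $\mathcal D$ and solves $U'=-MU$. The support of $u(t,\cdot)$ has fixed length, and every derivative of $u$ decays faster than any exponential in $t$. The same decay therefore holds for $U$ and $MU$ in $\ell^1$.

Put $v^0=U(0)\neq0$. Integration by parts gives

$$M^{-k}v^0=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,U(t)\,dt\qquad(k\ge1).$$

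Thus $\|M^{-k}v^0\|\le C_\Lambda\Lambda^{-k}$ for every $\Lambda>0$.

*Step 3: a fractional power.* We use the standard theory of fractional powers [19, Ch. 3]. By (8), the operators $M^{-s}$, $s\ge0$, form a locally bounded semigroup that preserves $\mathcal D$. The inverse $M^\varepsilon$ of $M^{-\varepsilon}$ is given on $\mathcal D$ by

$$M^\varepsilon v=\frac{\sin\pi\varepsilon}\pi\int_0^\infty\tau^{\varepsilon-1}M(\tau+M)^{-1}v\,d\tau .$$

Define the columns of $E$ by $Ee_b=M^\varepsilon e_b-\zeta_be_b$. Subtracting the same formula for the scalar $z_b$, we obtain

$$Ee_b=\frac{\sin\pi\varepsilon}\pi\int_0^\infty\frac{\tau^{\varepsilon}}{\tau+z_b}(\tau+M)^{-1}Ne_b\,d\tau .$$

By (8) and $|\tau+z_b|\ge(\tau+|z_b|)/\sqrt2$, this has norm at most $\frac{2\sqrt2}3\eta|z_b|^\varepsilon\le\eta|\zeta_b|$.

The operator $B=\operatorname{diag}(\zeta_a)+E$ agrees with $M^\varepsilon$ on finitely supported vectors, and hence on $\mathcal D$ by continuity. The vectors $v^k=M^{-\varepsilon k}v^0$ therefore satisfy $Bv^{k+1}=v^k$ and $\sum_a|\zeta_av^{k+1}_a|\le2\|v^k\|$. By Step 2, $\|v^k\|^{1/k}\to0$. The series

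$$v(\lambda)=\sum_{k\ge0}(-\lambda)^kv^{k+1}$$

has all the required properties. ∎

### D. Construction of the Reset

*Proof of Theorem 2.* Apply Lemma 8 with $\eta\le\frac12$ no larger than the constant in Lemma 7.

*Step 1: placing the patterns.* The conclusions of Lemma 8 are preserved when $(\zeta,E,v(\lambda))$ is replaced by $(\tau\zeta,\tau E,\tau^{-1}v(\lambda/\tau))$ with $\tau>0$. Since $n\ge4$, a large $\tau$ makes $\sum_a|\zeta_a|^{-(n-1)/2}$ as small as we wish.

Dyadic cubes of small total volume can be packed, largest first, into a fixed cube of $\mathbb R^{n-1}$. In a graph chart of $\mathsf G_q$, this gives points $x_a$ for which the balls of radius $C|\zeta_a|^{-1/2}$ are disjoint. Let $\psi_a$ and $g_a$ be the patterns and fluxes of Lemma 7 for $(x_a,\zeta_a)$. Define

$$s_b=-(L^*+\zeta_b)\psi_b-\sum_aE_{ab}\psi_a .\tag{9}$$

By Lemma 7, $g_b$ feeds $s_b$ with slack $c$. Denote the data in (6) by $A_{b,l}$ and $s_{b,l}$. Each $\psi_a$ has integral zero, so the divergence theorem gives $\int s_b=\int g_b$.

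*Step 2: a reset kernel.* Fix a point $x_*\in\mathsf H$, in any mode. For $x\in A_{b,l}$ set

$$K'(x,dy)=s_{b,l}(y)\,dy,\qquad\bar K(x,\cdot)=K'(x,\cdot)+(1-\|s_{b,l}\|_1)\,\delta_{x_*}.$$

Let $K'=0$ off the patches. On the patches, $\bar K$ is a probability kernel, and

$$g_b\bar K=s_b+\Big(\int g_b-\int s_b\Big)\delta_{x_*}=s_b .$$

*Step 3: a reset map.* Fix $x_0\in\mathsf X_q$, and let $\mathfrak m=\sum_{k\ge0}\delta_{x_0}(\Pi_0K')^k$. This measure has mass at most $1/c$. Exit laws from a smooth domain are absolutely continuous. Hence $\operatorname{Re}g_b$, $\operatorname{Im}g_b$ and $\mathfrak m\Pi_0$ are finite nonatomic measures on $A_{b,l}$.

By Lyapunov's convexity theorem, any Borel subset of $A_{b,l}$ can be split into two parts that halve these three measures simultaneously. Repeated halving gives a Borel map $A_{b,l}\to\{0,1\}^{\mathbb N}$ that sends each of them to a multiple of the fair-coin measure. Compose it with a Borel map sending the fair-coin measure to the constant value of $\bar K$ on $A_{b,l}$.

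This defines $\Phi$ on the patches. On the rest of $\mathsf G$, let $\Phi$ be any Borel map with finitely many values. With $K(x,\cdot)=\delta_{\Phi(x)}$, we have

$$g_bK=s_b\qquad\text{for every }b.\tag{10}$$

*Step 4: the system is non-Zeno.* Let $W$ be the set of points in the patches with $\Phi\ne x_*$, and let $K''=1_WK$. By construction, $\mathfrak m\Pi_0K''=\mathfrak m\Pi_0K'$. Thus $\mathfrak m=\delta_{x_0}+\mathfrak m\Pi_0K''$, and iteration gives

$$\sum_{k\ge0}\delta_{x_0}(\Pi_0K'')^k\le\mathfrak m .$$

Starting from $x_0$, some reset therefore occurs outside $W$ almost surely. The same holds from every point of the mode, because its exit law is absolutely continuous with respect to that of $x_0$, by the strong maximum principle. It holds trivially from the other modes.

So infinitely many resets occur outside $W$. They all land in a fixed finite set, and the flights from any one of its points have independent, identically distributed, positive durations. Hence $T_\infty=\infty$.

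*Step 5: the hidden solution.* Let $\nu=\sum_av^0_a\psi_a$. It has integral zero, and it is nonzero because the supports are disjoint. For $\lambda>0$ put

$$\varrho=\sum_av_a(\lambda)(\lambda-L^*)\psi_a .$$

All series here converge absolutely in $L^1$. Green's formula reads

$$\int u\,(\lambda-L^*)\psi_a=\int\psi_a\,(\lambda-L)u+\int_{\mathsf G}u\,g_a .$$

Taking $u=R^0_\lambda f$ and $u=\Pi_\lambda\phi$, with $f$ and $\phi$ smooth, gives

$$\varrho R^0_\lambda=\sum_av_a(\lambda)\psi_a,\qquad\varrho\,\Pi_\lambda=\sum_av_a(\lambda)g_a .$$

By (7), (9) and (10),

$$\varrho=\nu+\sum_bv_b(\lambda)s_b=\nu+\varrho\,\Pi_\lambda K .$$

Since the system is non-Zeno, $\|\varrho(\Pi_\lambda K)^k\|\to0$. Iterating the last identity and using (1), we find

$$\nu R_\lambda=\varrho R^0_\lambda=\sum_av_a(\lambda)\psi_a .$$

The right side is an entire function with values in $L^1$. In formula (3) for $\nu P_t$, we may therefore replace the part of the contour in $\{\operatorname{Re}\lambda>-a\}$ by a vertical segment. This gives $\|\nu P_t\|\le C_ae^{-at}$ for every $a>0$.

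The real and imaginary parts of $\nu$ obey the same bound, and one of them is nonzero. Its positive and negative parts have equal mass. Normalize them to obtain $p$ and $p'$.

The function $(p-p')R_\lambda$ is entire, so its residues vanish and $p-p'$ annihilates every generalized eigenfunction. On the other hand, $(p-p')P_tf\ne0$ for some bounded continuous $f$ and small $t>0$. This $P_tf$ is not in the closed span of the generalized eigenfunctions. ∎

The point $x_*$ and the values of $\Phi$ off the patches may lie in modes of any dimension, so the example can be made dimension-varying. By Theorem 1, any reset map with these properties must be discontinuous and must land arbitrarily close to a guard.

## VI. Conclusions

For hybrid diffusions with smooth bounded modes and nondegenerate isotropic noise, the generalized Koopman eigenfunctions are complete for all measurable resets exactly when no mode has dimension above three. In every higher dimension, a deterministic non-Zeno reset can hide the difference between two initial densities from all of them. Tight resets, including continuous ones, cannot do this in any dimension.

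Both halves of the result rest on the same count: the guard of an $n$-dimensional mode has room for about $\mu^{(n-1)/2}$ patterns at spectral scale $\mu$. We leave open the corresponding question for guards with corners and for degenerate noise.

## References

[1] M. L. Bujorianu and J. Lygeros, "Toward a general theory of stochastic hybrid systems," in *Stochastic Hybrid Systems*, Springer, 2006.

[2] J. Bect, H. Baili and G. Fleury, "Fokker–Planck–Kolmogorov equation for stochastic differential equations with boundary hitting resets," arXiv:math/0504583.

[3] Tejaswi K. C. and T. Lee, "Uncertainty propagation in stochastic hybrid systems with dimension-varying resets," arXiv:2604.06708.

[4] I. Mezić, "Spectral properties of dynamical systems, model reduction and decompositions," *Nonlinear Dynam.* 41, 2005.

[5] I. Ben-Ari and R. G. Pinsky, "Spectral analysis of a family of second-order elliptic operators with nonlocal boundary condition indexed by a probability measure," *J. Funct. Anal.* 251, 2007.

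[6] W. Arendt, S. Kunkel and M. Kunze, "Diffusion with nonlocal boundary conditions," *J. Funct. Anal.* 270, 2016.

[7] M. Kolb and D. Krejčiřík, "Spectral analysis of the diffusion operator with random jumps from the boundary," *Math. Z.* 284, 2016.

[8] D. Krejčiřík, V. Lotoreichik, K. Pankrashkin and M. Tušek, "Spectral analysis of the multi-dimensional diffusion operator with random jumps from the boundary," arXiv:2006.14392.

[9] A. L. Skubachevskii, *Elliptic Functional Differential Equations and Applications*, Birkhäuser, 1997.

[10] S. Agmon, "On the eigenfunctions and on the eigenvalues of general elliptic boundary value problems," *Comm. Pure Appl. Math.* 15, 1962.

[11] T. Kato, "A characterization of holomorphic semigroups," *Proc. Amer. Math. Soc.* 25, 1970.

[12] Y. Almog, "The stability of the normal state of superconductors in the presence of electric currents," *SIAM J. Math. Anal.* 40, 2008.

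[13] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[14] A. Dvoretzky, A. Wald and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.* 1, 1951.

[15] E. M. Ouhabaz, "Gaussian estimates and holomorphy of semigroups," *Proc. Amer. Math. Soc.* 123, 1995.

[16] H. B. Stewart, "Generation of analytic semigroups by strongly elliptic operators under general boundary conditions," *Trans. Amer. Math. Soc.* 259, 1980.

[17] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[18] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.* 56, 2014.

[19] M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.
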